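# Learning Every Rare Group at Once: How and Why

Claude

*Autonomous unpublished manuscript*

## Abstract

A mistake bound counts errors over the whole input, and all of them may fall on one small group of examples. This weakness of online learning is a main argument for minimizing the maximal loss instead. We show that for linear and kernel predictors it can be removed in polynomial time.

We give a deterministic learner that holds a single halfspace. On any sequence separable with margin $\gamma$, it makes $O(\mathrm{fat}_\gamma(G)\log^2(1/\gamma))$ mistakes on *every* set $G$ simultaneously, where $\mathrm{fat}_\gamma(G)$ is the largest number of points of $G$ that can be shattered with margin $\gamma$. Even a learner that is told $G$ and sees nothing else can be forced to make $\mathrm{fat}_\gamma(G)/2$ mistakes.

We then allow the typical examples to have no margin at all. A second polynomial-time learner makes $O(\gamma^{-4}\log T)$ mistakes on the examples of margin $\gamma$, over $T$ rounds and in any dimension. It learns a group of frequency $\lambda$ from $\tilde O(1/(\gamma^4\lambda))$ examples. In this setting hard-SVM fails, and efficient statistical query algorithms need the equivalent of $1/\lambda^2$ examples.

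## 1 Introduction

In online linear classification, examples $(x_t,y_t)$ with $\|x_t\|\le1$ and $y_t\in\{\pm1\}$ arrive one at a time, and the learner predicts each label before seeing it. Suppose that some $w^*\in\mathbb R^d$ with $\|w^*\|\le 1$ satisfies $y_t\langle w^*,x_t\rangle\ge\gamma$ for all $t$. The Perceptron then makes at most $1/\gamma^2$ mistakes (Novikoff, 1962). Cutting-plane methods make $O(d\log(1/\gamma))$ (Maass & Turán, 1994; Gilad-Bachrach et al., 2004).

Neither bound says where the mistakes fall. Shalev-Shwartz & Wexler (2016) observed that this matters when the data mixes typical and rare examples and we need accuracy on both. They showed that a consistent hypothesis can generalize from very few rare examples, and that SGD can need far more of them. They concluded that one should minimize the maximal loss, and they gave a method for doing so whose output is an ensemble.

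Their argument leaves a basic question open. Can an efficient online learner, holding one predictor, learn each rare group as quickly as if that group were all it had to learn? There are three reasons to doubt it:

1. The groups are not known. The usual remedy keeps one expert per candidate group, and here every subset of the domain is a candidate.
2. The classical learners do not have this property. Both the Perceptron and the center of gravity method can err many times along a single direction.
3. The typical examples may have a tiny margin, or none. Every bound that depends on the overall margin is then vacuous in high dimension.

We address all three:

1. We describe a learner whose number of mistakes on every set is within $O(\log^2(1/\gamma))$ of the best worst-case bound for that set alone. It uses no information about groups, and the sets may be chosen after the run. The learner is a new cutting-plane method, which receives $O(k\log^2(1/\gamma))$ cuts from every subspace of dimension $k\ge1$ (Section 2).
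2. We deduce that one pass over a mixture learns each component at the rate set by its own dimension (Section 3).
3. We handle outliers, and we give a second learner that needs no margin on the typical examples. The best dimension-free polynomial-time bound we know of for this setting grows as $\sqrt T$, and ours grows as $\log T$. Neither hard-SVM nor any efficient statistical query algorithm matches it (Section 4).

Longer proofs appear in the appendix.

## 2 How

It is convenient to work with a game that contains classification as a special case. Fix $\gamma\in(0,1/2]$, which is known to the learner.

**Definition 1 (Cutting game).** A vector $w^*\in\mathbb R^d$ with $\|w^*\|\le1$ is hidden. At round $t$ the learner proposes $w_t$. The adversary either stops or returns a *cut*, namely a vector $a_t$ with
$$\|a_t\|\le1\qquad\text{and}\qquad\langle a_t,w^*-w_t\rangle\ge\gamma .$$

**Example 1.** If $y\langle w^*,x\rangle\ge\gamma$ and the current predictor errs, so that $y\langle w_t,x\rangle\le0$, then $yx$ is a cut.

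For a positive definite matrix $Q$, write $\|a\|_Q=\sqrt{a^\top Qa}$ and $\psi(Q)=\operatorname{tr}Q-\ln\det Q-d$. Note that $\psi\ge0$. Let $J=\lceil\log_2(1/\gamma)\rceil$ and $\tau_j=2^{j-1}\gamma$.

The learner gives each cut $a_s$ a *level* $j(s)\in\{0,\dots,J\}$. It obtains $w_t$ from the following program over a vector $w$ and positive definite matrices $Q_0,\dots,Q_J$:

$$
\begin{aligned}
\text{minimize}\quad &F(w,Q)=\|w\|^2+\sum_{j=0}^J\tau_j^2\,\psi(Q_j)\\
\text{subject to}\quad&\langle a_s,w-w_s\rangle\ \ge\ \tau_{j(s)}\|a_s\|_{Q_{j(s)}}\qquad\text{for all }s<t .
\end{aligned}\tag{1}
$$

One can view $w$ as the common mean of $J+1$ Gaussians with covariances $\tau_j^2Q_j$. Each cut must hold by one standard deviation of the Gaussian of its level. We will show that a cut of level $j$ raises the optimum by $\Omega(\tau_j^2)$. Thus, as long as the optimum stays bounded, high levels receive few cuts.

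It remains to choose the levels so that every simple group climbs quickly, while the optimum stays bounded. Each level keeps an ellipsoid $\{a:\|a\|_{H_j^{-1}}\le2^{-j}\}$, which starts as a ball. A cut goes to the highest level whose ellipsoid contains it, and it slightly stretches the ellipsoid of the next level in its own direction.

After enough cuts near a low-dimensional subspace, the next ellipsoid contains the later ones. Stretching raises our upper bound on the optimum, but only by half of the progress made by the cut that caused it.

We call this algorithm the Layered Margin Learner (LML). Its pseudo-code is in Section 2.3.

**Theorem 1.** *In every play of the cutting game by LML, for every subspace $U$ of dimension $k$ and every $\rho\in[\gamma,1]$,*
$$\big|\{t:\operatorname{dist}(a_t,U)\le\rho\}\big|\ \le\ \frac{640\rho^2}{\gamma^2}+180\,k\log_2^2\frac1\rho .$$
*LML is deterministic and accesses the cuts only through inner products. Given these, it computes $w_t$ with $\mathrm{poly}(t,\log(1/\gamma))$ operations on real numbers.*

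The proof is in Appendix A. Taking $U=\{0\}$ and $\rho=1$ recovers the Perceptron bound up to a constant. Taking $U=\mathbb R^d$ recovers the cutting-plane bound up to one logarithm.

### 2.1 Classification

Points $x_1,\dots,x_n$ are *$\gamma$-shattered* if for every $y\in\{\pm1\}^n$ some $w$ with $\|w\|\le1$ satisfies $y_i\langle w,x_i\rangle\ge\gamma$ for all $i$. Let $\mathrm{fat}_\gamma(G)$ be the size of the largest $\gamma$-shattered subset of $G$. The next lemma, proved in Appendix B, says that the sets covered by Theorem 1 include all sets that are easy to learn.

**Lemma 1.** *A finite set $G$ with $\mathrm{fat}_\gamma(G)=f$ lies within distance $2\gamma\sqrt{f+1}$ of a subspace of dimension at most $2f+1$.*

Run LML on its mistakes as in Example 1, and apply the lemma to the misclassified points of a set $G$. If there is such a point then it has norm at least $\gamma$, so $f\ge1$. Theorem 1 now gives our main result.

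**Corollary 1.** *On every sequence that is separable with margin $\gamma$, and for every set $G\subseteq\mathbb R^d$, LML makes $O(\mathrm{fat}_\gamma(G)\log^2(1/\gamma))$ mistakes on examples with $x_t\in G$.*

This is tight for every subset $G$ of the unit ball, up to the logarithmic factor. Presenting a shattered subset with random labels forces $\mathrm{fat}_\gamma(G)/2$ expected mistakes from any learner. This includes learners that know $G$ and have unlimited time.

### 2.2 Convex Losses

Suppose that every loss $\ell(\cdot,x,y)$ is convex and 1-Lipschitz on $\mathbb R^d$, and that the maximal loss of $w^*$ is at most a known value $L$. If $\ell(w_t,x,y)\ge L+\gamma$, then by convexity the negative of a subgradient is a cut. When the loss is a function of $\langle w,x\rangle$, this cut is a multiple of $x$. We obtain:

**Corollary 2.** *Let $\ell(w,x,y)=\phi_y(\langle w,x\rangle)$, where each $\phi_y$ is convex and 1-Lipschitz. For every set $G$, LML suffers a loss of at least $L+\gamma$ on at most $O((\mathrm{fat}_\gamma(G)+1)\log^2(1/\gamma))$ examples from $G$.*

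The same reasoning applies to convex feasibility. Suppose that a convex subset of the unit ball contains a ball of radius $\gamma$. Then the unit normals returned by a separation oracle, oriented toward the set, are cuts. Hence LML finds a feasible point, and any family of constraints whose normals span $k$ dimensions supplies only $O(k\log^2(1/\gamma))$ of the cuts.

### 2.3 Pseudo-code

> **Layered Margin Learner (LML)**
>
> **Input:** margin $\gamma$
>
> **Initialization:** $H_0=\dots=H_J=I$ and $\kappa=1/40$
>
> **Loop over $t=1,2,\dots$:**
> 1. Find a feasible solution of (1) whose value is within $\gamma^2/120$ of the optimum. Propose its vector as $w_t$.
> 2. Receive a cut $a_t$.
> 3. Let $j=j(t)$ be the largest $j\le J$ with $a_t^\top H_j^{-1}a_t\le4^{-j}$.
> 4. If $j<J$, set $\displaystyle H_{j+1}\leftarrow H_{j+1}+\kappa\,\frac{a_ta_t^\top}{a_t^\top H_{j+1}^{-1}a_t}$.

The level is well defined because $H_0$ always equals $I$.

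### 2.4 Related Work

The optimization question of Shalev-Shwartz & Wexler (2016) was taken much further by Carmon et al. (2021). Our subject is their other question, which concerns rare examples.

Guarantees for many groups are usually derived from sleeping experts (Freund et al., 1997; Blum & Lykouris, 2020). There are oracle-efficient online versions (Acharya et al., 2024; Deng et al., 2024) and recent batch results (Ardeshir et al., 2026; Bergam et al., 2026). These works allow a different comparator for each group. In exchange, they fix a family of groups in advance and pay for its size or dimension. We assume one target, and we pay nothing for the family.

If running time is ignored, one can build sleeping experts from all short tuples of past examples, in the manner of Ben-David et al. (2009). The resulting predictor is an ensemble whose size is exponential in $k$ or in $1/\gamma^2$.

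The second-order Perceptron (Cesa-Bianchi et al., 2005) adapts to the spectrum of the whole sequence, but its bound concerns only the total number of mistakes. Dong et al. (2022) exploit terms that depend on few coordinates, when these coordinates are known.

Several of our ingredients are borrowed. With a single level, program (1) is close to confidence-weighted learning and Gaussian margin machines (Crammer et al., 2008; 2009). Our progress lemma adapts the averaging argument behind the method of inscribed ellipsoids (Tarasov et al., 1988). The update of $H_j$ is a space dilation (Shor, 1970), which we analyze with the familiar log-determinant potential. To our knowledge, the coupling of many levels through one mean is new, as is the guarantee that it yields.

## 3 Why

In this section we explain why a bound on the total number of mistakes is not enough, and what Corollary 1 gives for mixtures.

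### 3.1 A Simple Example of a Gap

Shalev-Shwartz & Wexler (2016) consider the positive examples $z_1=(\alpha,1)$ and $z_2=(\alpha,-2\alpha)$ for a small $\alpha>0$. After an update on $z_1$, the Perceptron errs about $2/(5\alpha)$ times on the single point $z_2$. After rescaling the examples into the unit ball, LML makes $O(\log^2(1/\alpha))$ mistakes in total.

In the plane, a classical cutting-plane method would also do well. This is no longer true in high dimension. Suppose that the typical examples have confined the candidates to the probability simplex in $\mathbb R^d$, and that $w^*$ is close to the vertex $e_1$. Let every further cut be $e_1$.

The part of the simplex with first coordinate at least $\theta$ has a centroid with first coordinate $\theta+(1-\theta)/d$. The center of gravity method therefore receives $\Omega(d)$ copies of the same cut before this coordinate reaches $1/2$. LML receives $O(\log^2(1/\gamma))$ of them, whatever cuts came before.

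### 3.2 Typical vs. Rare Distributions

Let the examples be drawn independently from $\mathcal D=(1-\lambda)\mathcal D_1+\lambda\mathcal D_2$. Write $L_{\mathcal D_2}(h)$ for the error of $h$ on the rare component $\mathcal D_2$.

**Corollary 3.** *Suppose that $\mathcal D$ is separable with margin $\gamma$ and that the instances of $\mathcal D_2$ lie in $G$. Run LML on $m$ examples, and let $h$ be chosen uniformly from the $m$ predictors it used. Then*
$$\mathbb E\,L_{\mathcal D_2}(h)=O\!\left(\frac{\mathrm{fat}_\gamma(G)\log^2(1/\gamma)}{\lambda m}\right).$$

**Proof.** The $t$-th predictor $h_t$ is independent of the $t$-th example. So a mistake in $G$ occurs at time $t$ with probability at least $\lambda\,\mathbb EL_{\mathcal D_2}(h_t)$. Sum over $t$ and apply Corollary 1. ∎

The denominator is the expected number of rare examples. The learner makes one pass and stores only its mistakes. It does not depend on the decomposition of $\mathcal D$, so the bound holds for every decomposition.

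LML can also be made to minimize the maximal loss at all times. Add to (1) the constraint $y\langle w,x\rangle\ge\gamma/2$ for every past example, and solve the program after each example. These constraints are linear, they hold at $w^*$ with slack $\gamma/2$, and they can only raise the optimum. The analysis in Appendix A is therefore unchanged, except that the running time is now polynomial in the number of examples.

This version enjoys every guarantee for consistent hypotheses, including Theorem 2 of Shalev-Shwartz & Wexler (2016). It also satisfies Corollary 1 when the order of the examples is adversarial.

## 4 Robustness

So far every example had margin $\gamma$. We now relax this in two ways. The first allows a few arbitrary examples. The second allows any number of examples on which the target gives no useful answer.

### 4.1 Outliers

Let $n_j$ be the number of cuts of level $j$. Appendix A shows that on separable data
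$$\sum_j4^jn_j\le 40/\gamma^2. \tag{2}$$
Restart LML whenever a new cut would violate (2), or the solver fails to return a feasible point within its time bound.

**Theorem 2.** *If all but $K$ examples satisfy $y\langle w^*,x\rangle\ge\gamma$, then LML with restarts makes $O((K+1)(\mathrm{fat}_\gamma(G)+1)\log^2(1/\gamma))$ mistakes on every set $G$.*

**Proof.** Every run that ends in a restart contains an outlier, so there are at most $K+1$ runs. In each run, the cuts other than the last satisfy (2). The counting argument of Appendix A.3 uses only (2) and the rule that assigns levels, so it applies to these cuts. Lemma 1 completes the proof. ∎

### 4.2 Typical examples without a margin

Now suppose that a vector $w$ classifies the rare examples with margin $\gamma$, and merely does not contradict the typical ones. For instance, the typical examples may be orthogonal to $w$ and carry adversarial labels. The total number of mistakes can then be linear in the number of rounds $T$. We count only the mistakes on examples of margin $\gamma$, and the learner is not told which examples these are.

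The Perceptron's weight vector has norm at most $\sqrt T$, so it makes at most $\sqrt T/\gamma$ such mistakes. To do better, we attach a separate Perceptron $p_s$ to each past mistake. It is active on an instance $x$ according to the size of $|\langle b_s,x\rangle|$, where $b_s$ is a gate vector. The gate starts at the misclassified example and gradually loses the directions that are common among later mistakes.

Below, $\varphi(p)=\cosh\|p\|$.

> **Gated Perceptrons**
>
> **Input:** $\gamma\in(0,1]$ and $\Lambda\ge\ln(2T)$
>
> **Initialization:** $\beta=\gamma/8$, $\eta=\beta^2/\Lambda$, and an empty list of triples $(b_s,p_s,\omega_s)$
>
> **Loop over the instances $x$:**
> 1. Set $g_s=\beta|\langle b_s,x\rangle|$ for every $s$.
> 2. Predict the sign of $\displaystyle\sum_s\frac{\omega_sg_s}{1+g_s^2}\langle\nabla\varphi(p_s),x\rangle$, breaking ties arbitrarily.
> 3. On a mistake, let $a=yx$ and update every triple by
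> $$p_s\leftarrow p_s+g_sa,\qquad\omega_s\leftarrow\frac{\omega_s}{1+g_s^2},\qquad b_s\leftarrow b_s-\eta\langle b_s,a\rangle a .$$
> Then append the triple $(a,0,1)$.

A round takes time $O(d)$ per past mistake. Write $v_-=\max\{0,-v\}$.

**Theorem 3.** *Consider any sequence of $T$ examples, and any $w$ with $\|w\|\le1$ and $\sum_t(y_t\langle w,x_t\rangle)_-^2\le\Lambda$. The Gated Perceptrons make at most $256\Lambda/\gamma^4$ mistakes on examples with $y_t\langle w,x_t\rangle\ge\gamma$.*

In particular, the choice $\Lambda=\ln(2T)$ gives a bound of $256\ln(2T)/\gamma^4$ for all $w$ in the unit ball that contradict no label. The proof is in Appendix C. It combines a potential from vector balancing (Spencer, 1977; Pinelis, 1994) with the Widrow–Hoff inequality (Cesa-Bianchi et al., 1996), which we apply both forward and backward in time.

**Corollary 4.** *Suppose that $\|w\|\le 1$ and $\mathbb E_{\mathcal D}(y\langle w,x\rangle)_-^2\le1/m$. Run the Gated Perceptrons on $m$ independent examples with $\Lambda=2+\ln(2m)$, and let $h$ be chosen uniformly from the $m$ predictors used. Then*
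$$\mathbb E\ \Pr_{\mathcal D}\big[h(x)\ne y\ \text{ and }\ y\langle w,x\rangle\ge\gamma\big]=O\!\left(\frac{\log (2m)}{\gamma^4m}\right).$$

Hence a rare component of weight $\lambda$ and margin $\gamma$ is learned to error $\epsilon$ from $\tilde O(1/(\gamma^4\lambda\epsilon))$ examples, in any dimension.

### 4.3 Limits of the standard methods

It is known that max-margin classifiers may memorize a minority instead of learning it (Sagawa et al., 2020). In our setting this can happen at any sample size.

**Lemma 2.** *For every $m$ and every $\lambda\in(0,1)$ there is a mixture with the following properties. A unit vector separates it strictly and has margin $1/\sqrt{15}$ on the rare component. On the typical component, $yx$ takes two equally likely values. Whenever a sample of size $m$ contains both values, hard-SVM has error at least $0.99$ on the rare component.*

We next consider statistical query algorithms, which include gradient methods that use approximate population gradients. The oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017) models access to $n$ examples. Given a $[0,1]$-valued function of an example with mean $p$, it returns any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$.

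For $u\in\{\pm1\}^d$ and $\gamma\le1/2$, define a mixture $\mathcal D^u$ with rare weight $\lambda$ as follows. The label $y$ is uniform, and $x=yz/\sqrt d$, where $z\in\{\pm1\}^d$ has independent coordinates and is independent of $y$. In the typical component $\mathbb Ez=0$, and in the rare component $\mathbb Ez=2\gamma u$.

**Theorem 4.**

*(a) If $d\ge m$, then on every $\mathcal D^u$ the learner of Corollary 4 has expected rare error*
$$O\big(\log(2m)/(\gamma^4\lambda m)\big)+e^{-\gamma^2d/2}.$$

*(b) Let $n\le1/(64\lambda^2)$. For every algorithm that makes at most $N$ queries to $\mathrm{VSTAT}(n)$, there are $u$ and valid answers for which its expected rare error is at least $1/2-N\,2^{-1/(4\gamma^2)}$.*

The lemma and the theorem are proved in Appendix D. For example, take $\gamma=1/\ln(1/\lambda)$ and $d=m=\lceil\ln^6(1/\lambda)/\lambda\rceil$. As $\lambda\to0$, the rare error of the Gated Perceptrons tends to zero. With polynomially many queries to $\mathrm{VSTAT}(1/(64\lambda^2))$, the rare error is at least $1/2-o(1)$.

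Some questions remain open. We do not know whether one logarithm suffices in Theorem 1, or whether $\gamma^{-4}$ can be replaced by $\gamma^{-2}$ in Theorem 3 in polynomial time. We also do not have a single efficient bound in terms of the dimension of a group at its own margin.

## References

Acharya, K., Arunachaleswaran, E. R., Kannan, S., Roth, A., and Ziani, J. Oracle efficient algorithms for groupwise regret. *ICLR*, 2024.

Ardeshir, N., Deng, S., Hsu, D., and Liu, J. Group-realizable multi-group learning by minimizing empirical risk. arXiv:2601.16922, 2026.

Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. *COLT*, 2009.

Bergam, N., Deng, S., and Hsu, D. A one-inclusion graph approach to multi-group learning. arXiv:2603.23208, 2026.

Blum, A. and Lykouris, T. Advancing subgroup fairness via sleeping experts. *ITCS*, 2020.

Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*, 2021.

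Cesa-Bianchi, N., Conconi, A., and Gentile, C. A second-order Perceptron algorithm. *SIAM J. Computing*, 2005.

Cesa-Bianchi, N., Long, P., and Warmuth, M. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*, 1996.

Crammer, K., Dredze, M., and Pereira, F. Exact convex confidence-weighted learning. *NIPS*, 2008.

Crammer, K., Mohri, M., and Pereira, F. Gaussian margin machines. *AISTATS*, 2009.

Deng, S., Hsu, D., and Liu, J. Group-wise oracle-efficient algorithms for online multi-group learning. *NeurIPS*, 2024.

Dong, S., Jiang, H., Lee, Y. T., Padmanabhan, S., and Ye, G. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 2017.

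Freund, Y., Schapire, R., Singer, Y., and Warmuth, M. Using and combining predictors that specialize. *STOC*, 1997.

Gilad-Bachrach, R., Navot, A., and Tishby, N. Bayes and Tukey meet at the center point. *COLT*, 2004.

Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Maass, W. and Turán, G. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*. MIT Press, 1994.

Novikoff, A. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

Sagawa, S., Raghunathan, A., Koh, P. W., and Liang, P. An investigation of why overparameterization exacerbates spurious correlations. *ICML*, 2020.

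Shalev-Shwartz, S. and Wexler, Y. Minimizing the maximal loss: How and why. *ICML*, 2016.

Shor, N. Z. Utilization of the operation of space dilatation in the minimization of convex functions. *Kibernetika*, 1970.

Spencer, J. Balancing games. *J. Combinatorial Theory B*, 1977.

Tarasov, S., Khachiyan, L., and Erlikh, I. The method of inscribed ellipsoids. *Soviet Mathematics Doklady*, 1988.

## A Proof of Theorem 1

Let $P_t$ denote program (1) at round $t$, and let $F_t$ be its optimal value. Clearly $F_1=0$.

### A.1 Every cut raises the optimum

**Lemma 3.** *If $a_t$ has level $j$, then $F_{t+1}\ge F_t+\tau_j^2/5$.*

**Proof.** Let $(w,Q)$ be the solution of $P_t$ used by the learner, so that $w=w_t$. Let $(w',Q')$ be any feasible solution of $P_{t+1}$. We construct a feasible solution of $P_t$ whose value is at most
$$\tfrac12\big(F(w,Q)+F(w',Q')\big)-\tau_j^2\ln\tfrac98. \tag{3}$$
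Its vector is $\bar w=(w+w')/2$. With $\Delta=(w'-w)/2$ we have
$$\|\bar w\|^2=\tfrac12(\|w\|^2+\|w'\|^2)-\|\Delta\|^2. \tag{4}$$

Fix a level $i$. By simultaneous diagonalization, write $Q_i=MM^\top$ and $Q_i'=MD^2M^\top$, where $M$ is invertible and $D$ is diagonal with positive entries. Define
$$B_i=MDM^\top,\qquad A_i=M\Big(\frac{I+D}2\Big)^2M^\top .$$
Both matrices are $\preceq(Q_i+Q'_i)/2$, and $\ln\det B_i=\frac12(\ln\det Q_i+\ln\det Q'_i)$. Hence
$$\psi(B_i)\le\tfrac12\big(\psi(Q_i)+\psi(Q_i')\big).$$
The Cauchy–Schwarz and triangle inequalities, applied to $M^\top a$ and $DM^\top a$, give for every $a$
$$\|a\|_{B_i}^2\le\|a\|_{Q_i}\|a\|_{Q'_i},\qquad\|a\|_{A_i}\le\tfrac12\big(\|a\|_{Q_i}+\|a\|_{Q'_i}\big).$$

Take a cut $a_s$ of level $i$ with $s<t$, and put $\sigma=\langle a_s,w-w_s\rangle$ and $\sigma'=\langle a_s,w'-w_s\rangle$. Both solutions satisfy its constraint. Therefore
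$$\langle a_s,\bar w-w_s\rangle=\tfrac12(\sigma+\sigma')\ge\tau_i\|a_s\|_{A_i}\ge0$$
and
$$\langle a_s,\bar w-w_s\rangle^2=\sigma\sigma'+\langle a_s,\Delta\rangle^2\ge\tau_i^2\,a_s^\top\big(B_i+\Delta\Delta^\top/\tau_i^2\big)a_s .$$
So $\bar w$ satisfies the level-$i$ constraints of $P_t$ with each of the three matrices $A_i$, $B_i$ and $B_i+\Delta\Delta^\top/\tau_i^2$.

At every level $i\ne j$ we use $B_i$. At level $j$ we distinguish two cases according to the matrix $D$ of that level.

*Case 1: some diagonal entry of $D$ is at most $1/2$.* We use $A_j$. Then
$$\ln\det A_j-\ln\det B_j=\sum_l\ln\frac{(1+D_{ll})^2}{4D_{ll}}\ge\ln\frac98,$$
because every term is nonnegative and one is at least $\ln(9/8)$. Since $A_j\preceq(Q_j+Q_j')/2$, this gives (3).

*Case 2: $D\succeq I/2$.* Then $B_j\preceq2Q_j'$, and the new constraint gives
$$2\langle a_t,\Delta\rangle=\langle a_t,w'-w_t\rangle\ge\tau_j\|a_t\|_{Q'_j}\ge\tau_j\|a_t\|_{B_j}/\sqrt2 .$$
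We have $a_t\ne0$ and $\langle a_t,\Delta\rangle\le\|a_t\|_{B_j}\|\Delta\|_{B_j^{-1}}$. It follows that $\|\Delta\|_{B_j^{-1}}^2\ge\tau_j^2/8$.

We use $B_j+\Delta\Delta^\top/\tau_j^2$. Its determinant is at least $\frac98\det B_j$. Its extra trace adds $\|\Delta\|^2$ to the objective, which (4) cancels. This again gives (3).

The quantity (3) is at least $F_t$, and $F(w,Q)\le F_t+\gamma^2/120\le F_t+\tau_j^2/30$. Hence
$$F(w',Q')\ge F_t+\big(2\ln\tfrac98-\tfrac1{30}\big)\tau_j^2\ge F_t+\tau_j^2/5 .\qquad∎$$

### A.2 The optimum stays bounded

Consider the state after $t$ cuts, and let $S=\sum_j\tau_j^2n_j$. Lemma 3 gives $F_{t+1}\ge S/5$.

For an upper bound, take $w=w^*$ and $Q_j=H_j^{-1}$. The matrices $H_j$ only grow, so every cut of level $j$ still satisfies $\|a_s\|_{H_j^{-1}}\le2^{-j}$. Thus
$$\tau_j\|a_s\|_{Q_j}\le\gamma/2\qquad\text{while}\qquad\langle a_s,w^*-w_s\rangle\ge\gamma .$$
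So $P_{t+1}$ is feasible, with slack $\gamma/2$ in every constraint.

Each update multiplies a determinant by exactly $1+\kappa$. Since $H_j^{-1}\preceq I$, we get $\psi(H_j^{-1})\le\ln\det H_j\le\kappa n_{j-1}$ for $j\ge1$. Also $\psi(H_0^{-1})=0$. Using $\tau_j^2=4\tau_{j-1}^2$,
$$S/5\le F_{t+1}\le1+\kappa\sum_{j\ge1}\tau_j^2n_{j-1}\le1+S/10 .$$
Therefore $S\le10$, which is inequality (2), and $F_{t+1}\le2$.

### A.3 Counting the cuts near a subspace

Fix $U$ and $\rho$. By (2), the levels with $2^{-j}\le4\rho$ contain at most $16\rho^2\sum_j4^jn_j\le640\rho^2/\gamma^2$ cuts altogether.

Now fix a level with $2^{-j}>4\rho$. Since $\rho\ge\gamma\ge2^{-J}$, we have $j<J$. Suppose that $n$ cuts of this level lie within distance $\rho$ of $U$.

Each of them adds to $H_{j+1}$ a matrix $bb^\top$, where $b=\sqrt\kappa\,a/\|a\|_{H_{j+1}^{-1}}$. At that time $\|a\|_{H_{j+1}^{-1}}>2^{-(j+1)}$. Consequently,
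$$\|b\|^2\le\kappa4^{j+1},\qquad\operatorname{dist}(b,U)^2\le\kappa4^{j+1}\rho^2\le\kappa/4 .$$

Let $H'$ start at $I$ and receive only these $n$ updates. At all times $H'\preceq H_{j+1}$. So just before each of the updates, $b^\top H'^{-1}b\ge b^\top H_{j+1}^{-1}b=\kappa$. At the end, therefore,
$$\ln\det H'\ge n\ln(1+\kappa)\ge3n\kappa/4 .$$

On the other hand, apply Hadamard's inequality in an orthonormal basis whose first $k$ vectors span $U$. Use concavity of the logarithm on these coordinates, and $\ln(1+z)\le z$ on the others. This gives
$$\ln\det H'\le k\ln\!\Big(1+\frac{n\kappa4^{j+1}}k\Big)+\frac{n\kappa}4 ,$$
where the first term is absent if $k=0$. In that case $n=0$. Otherwise $z=n\kappa/k$ satisfies
$$\frac z2\le(j+1)\ln4+\ln(1+z)\le(j+1)\ln 4+\frac z4+\frac23 .$$
Hence $z\le9(j+1)$, and $n\le360k(j+1)$.

These levels satisfy $j+2<\log_2(1/\rho)$. Summing over them gives at most $180k\log_2^2(1/\rho)$ cuts, as claimed.

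### A.4 Running time

Let $V$ be the span of the cuts received so far. The constraints of $P_t$ depend only on the projection of $w$ onto $V$ and on the restriction of each quadratic form $Q_j$ to $V$.

Replace $w$ by this projection, and replace $Q_j$ by the direct sum of this restriction and the identity on $V^\perp$. The objective does not increase, because the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. The matrices $H_j$ also equal the identity on $V^\perp$. We may therefore work in dimension less than $t$, using only inner products.

In the variables $w$ and $E_j=Q_j^{1/2}$ the program is convex. Indeed, $\|a\|_{Q_j}=\|E_ja\|$, and $\psi(Q_j)$ equals $\|E_j\|_F^2-2\ln\det E_j$ up to a constant.

Since $F_t\le2$, the minimizer lies in a ball of radius $\mathrm{poly}(t,1/\gamma)$. The feasible point of Appendix A.2 has slack $\gamma/2$, and it satisfies $2^{-t}I\preceq E_j\preceq I$. So the ball of radius $2^{-t}\gamma/8$ around it is feasible, and $F$ is at most $\mathrm{poly}(t)$ on that ball.

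Shrinking this ball toward the minimizer shows that the $\gamma^2/120$-optimal feasible points contain a ball of radius $2^{-t}/\mathrm{poly}(t,1/\gamma)$. The ellipsoid method (Grötschel et al., 1988) therefore finds such a point in $\mathrm{poly}(t,\log(1/\gamma))$ operations. ∎

## B Proof of Lemma 1

Let $n=2f+2$. We may assume that $G$ spans at least $n$ dimensions. Choose $x_1,\ldots,x_n\in G$ spanning a parallelepiped of maximal volume.

Let $U_i$ be the span of these points without $x_i$, and let $h_i=\operatorname{dist}(x_i,U_i)$. By maximality, every point of $G$ is within distance $h_i$ of $U_i$. It suffices to show that some $h_i$ is at most $\gamma\sqrt{2n}$.

Suppose otherwise. Let $x_1^*,\dots,x_n^*$ be the dual basis in the span of the $x_i$, so that $\|x_i^*\|=1/h_i$. For $y\in\{\pm1\}^n$, the vector $w_y=\gamma\sum_iy_ix_i^*$ satisfies $y_i\langle w_y,x_i\rangle=\gamma$ for all $i$. For a uniform $y$,
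$$\mathbb E\|w_y\|^2=\gamma^2\sum_ih_i^{-2}<1/2 .$$
So more than $2^{n-1}$ sign patterns have $\|w_y\|\le1$.

By the Sauer–Shelah lemma, any family of more than $\sum_{i\le f}\binom ni$ patterns shatters $f+1$ coordinates. This sum is less than $2^{n-1}$. Hence $f+1$ points of $G$ are $\gamma$-shattered, a contradiction. ∎

## C Proofs of Theorem 3 and Corollary 4

Number the mistakes $1,\dots,M$, and let $a_t$ be the vector $yx$ of mistake $t$. Put $v_t=\langle w,a_t\rangle$. For $s<t$, let $c_{st}=\langle b_s,a_t\rangle$, with $b_s$ taken just before the update at mistake $t$.

Let $R_t=I-\eta a_ta_t^\top$. Since $\eta\le1$ and $\|a_t\|\le1$, every vector $u$ satisfies
$$\|R_tu\|^2\le\|u\|^2-\eta\langle u,a_t\rangle^2. \tag{5}$$

### C.1 The gates

Applying (5) to the successive values of $b_s$ shows that $\|b_s\|\le1$ at all times, and that
$$\sum_{t>s}c_{st}^2\le1/\eta. \tag{6}$$

The final gate is $\hat b_s=R_M\cdots R_{s+1}a_s$. Define a sequence backward in time by $u_M=w$ and $u_{s-1}=R_su_s$. The matrices $R_t$ are symmetric, so $\langle w,\hat b_s\rangle=\langle u_s,a_s\rangle$. Applying (5) to this sequence gives
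$$\sum_{s}\langle w,\hat b_s\rangle^2\le1/\eta. \tag{7}$$

### C.2 The Perceptrons

The Hessian of $\varphi$ at $q$ has eigenvalues $\cosh\|q\|$ and $\sinh\|q\|/\|q\|$, and it equals $I$ at $q=0$. Its norm is therefore at most $\varphi(q)$. Moreover $\varphi(p+z)\le e^{\|z\|}\varphi(p)$. For $0\le g\le1$ and $\|a\|\le1$, Taylor's formula now gives
$$
\begin{aligned}
\varphi(p+ga)&\le\varphi(p)+g\langle\nabla\varphi(p),a\rangle+(e^g-1-g)\varphi(p)\\
&\le(1+g^2)\varphi(p)+g\langle\nabla\varphi(p),a\rangle .
\end{aligned}
$$

Consider the potential $\sum_s\omega_s\varphi(p_s)$. On a mistake, updating the existing triples increases it by at most
$$\sum_s\frac{\omega_sg_s}{1+g_s^2}\langle\nabla\varphi(p_s),yx\rangle .$$
This is at most zero because the prediction was wrong. The new triple adds $1$. So the potential never exceeds $T$.

By (6), we always have $\omega_s\ge e^{-\beta^2/\eta}=e^{-\Lambda}$. The final vector $\hat p_s=\beta\sum_{t>s}|c_{st}|a_t$ therefore satisfies
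$$\|\hat p_s\|\le\ln(2T)+\Lambda\le2\Lambda. \tag{8}$$

### C.3 Counting the mistakes

The gate updates give $a_s=\hat b_s+\eta\sum_{t>s}c_{st}a_t$. Take the inner product with $w$ and use $|v|=v+2v_-$:
$$
\begin{aligned}
v_s-\langle w,\hat b_s\rangle&\le\eta\sum_{t>s}|c_{st}|v_t+2\eta\sum_{t>s}|c_{st}|(v_t)_-\\
&\le\frac\eta\beta\langle w,\hat p_s\rangle+2\eta\sqrt{\Lambda/\eta}\\
&\le4\beta=\gamma/2 .
\end{aligned}
$$
The second line uses Cauchy–Schwarz, (6) and the assumption on $w$. The third uses (8) and $\eta\Lambda=\beta^2$.

So $v_s\ge\gamma$ implies $\langle w,\hat b_s\rangle\ge\gamma/2$. By (7), this happens for at most $4/(\eta\gamma^2)=256\Lambda/\gamma^4$ indices $s$. This proves Theorem 3. ∎

**Proof of Corollary 4.** The sum $Z=\sum_{t\le m}(y_t\langle w,x_t\rangle)_-^2$ has independent terms in $[0,1]$, and its mean is at most $1$. Hence $\mathbb Ee^Z\le e^{e-1}$, and $\Pr[Z>\Lambda]\le1/(2m)$.

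By Theorem 3, the expected number of mistakes on examples of margin $\gamma$ is at most $256\Lambda/\gamma^4+1/2$. Each predictor is independent of the example on which it is used, so dividing by $m$ gives the claim. ∎

## D Proofs for Section 4.3

**Proof of Lemma 2.** Let $u,c,c',e_1,\dots,e_{100m}$ be orthonormal, and let $\delta=1/(2m)$. The label is uniform and independent of $yx$.

- On the typical component, $yx=\delta c\pm\sqrt{1-\delta^2}\,c'$ with a uniform sign.
- On the rare component, $yx=(u-c+e_i)/\sqrt3$ with a uniform $i$.

The unit vector $(2u+c)/\sqrt5$ has margin $\delta/\sqrt5$ on the first component and $1/\sqrt{15}$ on the second.

Hard-SVM minimizes $\|w\|^2$ subject to $y\langle w,x\rangle\ge1$ on the sample. The two typical constraints imply $\langle w,c\rangle\ge1/\delta$, and equality is feasible with $\langle w,c'\rangle=0$.

Suppose that $k\le m$ distinct indices $i$ occur in the sample. The rare constraints read $\langle w,u\rangle+\langle w,e_i\rangle\ge\langle w,c\rangle+\sqrt3$. Their minimal cost does not decrease with $\langle w,c\rangle$. So the optimum has
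$$\langle w,c\rangle=\frac1\delta,\qquad\langle w,u\rangle=\frac k{k+1}\Big(\frac1\delta+\sqrt3\Big),$$
and $\langle w,e_i\rangle=0$ for every unseen $i$. For such an index,
$$\langle w,u-c+e_i\rangle=\frac{\sqrt3\,k-2m}{k+1}<0 .$$
At least $99\%$ of the indices are unseen. ∎

**Proof of Theorem 4.** (a) Let $w=u/\sqrt d$, so that $y\langle w,x\rangle=\langle u,z\rangle/d$. In each component this variable has a nonnegative mean and variance at most $1/d$. Thus $\mathbb E(y\langle w,x\rangle)_-^2\le1/d\le1/m$, and Corollary 4 applies.

In the rare component the mean is $2\gamma$. By Hoeffding's inequality, the margin there is below $\gamma$ with probability at most $e^{-\gamma^2d/2}$. Dividing the bound of Corollary 4 by $\lambda$ and adding this probability proves (a).

(b) For $\Phi:\{\pm1\}^d\to\mathbb R$, let $T_\theta\Phi(u)$ be the mean of $\Phi(z)$ when $z$ has independent coordinates and $\mathbb Ez=\theta u$. The hypercontractive inequality (O'Donnell, 2014) states that
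$$\|T_\theta\Phi\|_q\le\|\Phi\|_2\qquad\text{for }q=1+1/\theta^2,$$
where the norms are taken under the uniform measure.

Given a query $f$, let $\Phi(z)=\mathbb E_yf(yz/\sqrt d,y)$, and let $p_0$ be the mean of $\Phi$ under the uniform measure. Replacing $f$ by $1-f$ if necessary, assume that $p_0\le1/2$. The mean $p$ of $f$ under $\mathcal D^u$ satisfies
$$p-p_0=\lambda\,T_{2\gamma}(\Phi-p_0)(u).$$
We have $\|\Phi-p_0\|_2\le\sqrt{p_0}$. By hypercontractivity and Markov's inequality, all but a $2^{-1/(4\gamma^2)}$ fraction of the vectors $u$ satisfy
$$|p-p_0|\le2\lambda\sqrt{p_0}\le\tfrac14\sqrt{p_0/n}.$$

For these $u$, the answer $p_0$ is valid. If $p_0\le16/n$, the difference is at most $1/n$. Otherwise it is at most $p_0/16$, which implies $p(1-p)\ge p_0/16$, so the difference is at most $\sqrt{p(1-p)/n}$.

Let the oracle answer $p_0$ whenever this is valid, and $p$ otherwise. Fix the random choices of the algorithm, and let $h_0$ be its output when every query is answered by its value $p_0$. This hypothesis does not depend on $u$. For a uniform $u$, the algorithm outputs $h_0$ except with probability $N2^{-1/(4\gamma^2)}$.

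Averaged over $u$, the rare component has a uniform label that is independent of $x$. So the average rare error of $h_0$ is $1/2$. Averaging over the random choices of the algorithm and taking the worst $u$ proves (b). ∎
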